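\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\newcommand\V[1]{\mathbf{#1}}
\newcommand\set[1]{\mathcal{#1}}
\newcommand\bmu{\boldsymbol{\mu}}
\newcommand\bh{\pmb{\hbar}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\tr{\operatorname{tr}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Universality of Minimax Boosting\\ among Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust minimax boosting (RMBoost) learns under label noise by solving a linear program whose optimal value serves as a performance guarantee. Its accuracy depends on the base-rules supplied, and it has been unclear how much could be gained from richer convex programs, such as semidefinite relaxations built from the training instances. This paper shows that the gain is at most polynomial. Fix the distribution of instances, and take any semidefinite program on $n$ instances with $Q$ variables, $n\le Q\le\exp(n^{o(1)})$, whose feasible predictions have Rademacher complexity $n^{-\Omega(1)}$. We prove that boosting with a fixed set of $Q^{O(1)}$ base-rules performs as well, simultaneously for all label distributions and all convex Lipschitz losses. At the usual rate $n^{-1/2+o(1)}$, only $Q^{1+o(1)}$ base-rules are needed, and this exponent is optimal. We then characterize the classes that robust programs of polynomial size can learn with guarantees, and we determine the cost of robustness for majority votes of $k$ out of $d$ decision stumps. A non-robust program of linear size suffices for these votes, whereas a robust one needs essentially one variable for each of the $\binom dk$ votes. No complexity-theoretic assumption is used.
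\end{abstract}

\section{Introduction}

Boosting turns simple base-rules into an accurate classifier whenever some weighted vote of them separates the data with a margin \cite{FS97}. Doing the same under label noise is much harder. Random label flips defeat the usual convex potentials \cite{LS10}. The unhinged potential is immune to such flips \cite{RMW15}, but it can fail on clean separable data. This led Long and Servedio to ask for a better trade-off between robustness and accuracy \cite{LS22}.

Mazuelas and \'Alvarez \cite{MA25} approach this trade-off by changing the optimization problem. Their method, RMBoost, is a linear program in which the labels appear only in the objective and the constraints keep all margins bounded. As a result, a single label has little effect on the objective, and the optimal value can be used to bound the classification error. These properties are shared by a vast family of programs. One could add auxiliary variables, use semidefinite constraints, or let the feasible set depend on the training instances in any way. Lower bounds for particular potentials or feature maps do not apply to such programs, so one of them might be small, robust, and far more accurate than boosting.

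This paper shows that boosting with a suitable fixed set of base-rules captures, up to polynomial factors, what these programs can learn. The contributions are the following.
\begin{itemize}
\item We prove that a semidefinite program with $Q$ variables that generalizes at a polynomial rate is matched by boosting with polynomially many base-rules. At the usual rate their number is $Q^{1+o(1)}$, which is optimal (Theorem~\ref{th:main}).
\item We derive finite-sample guarantees for the resulting minimax rule under arbitrary label noise (Theorem~\ref{th:noise}).
\item We show that robust semidefinite programs, robust linear programs, and $L_1$ approximation by base-rules have the same power at polynomial size (Theorem~\ref{th:equiv}).
\item We give nearly matching bounds on the size of robust programs for majority votes of decision stumps. The size is exponential in the inverse margin, and the upper bound is attained by RMBoost (Theorem~\ref{th:cost}).
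\end{itemize}

\emph{Notations:} Vectors are written in bold and $\log$ is the natural logarithm. We write $(z)_+=\max(z,0)$, and $[z]_0^1$ is the point of $[0,1]$ nearest to $z$. The cone of $N\times N$ positive semidefinite matrices is $\mathbb{S}_+^N$, and $\preceq$ is the semidefinite order. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The symbol $\E_{\V z}$ denotes the average over uniform $\V z\in\{-1,1\}^n$. All functions of the instances are assumed measurable, which is automatic for finite instance spaces.

\section{Preliminaries}

We first define the programs under study and then compare with earlier work.

\subsection{Problem formulation}

Instance-label pairs $(x,y)\in\set X\times\{-1,1\}$ follow a distribution $\mathrm p^*$ with marginal $\mathrm p_x$. The training instances $\V x=(x_1,\dots,x_n)$ are independent draws from $\mathrm p_x$, and $\V y$ is the vector of their labels. For $\psi:\set X\to\R$ we write $\psi(\V x)=(\psi(x_1),\dots,\psi(x_n))$. Under label noise, each training label is flipped independently with an arbitrary probability $\rho_y(x)$, and $P_{\rm noise}=\E_{\mathrm p^*}\rho_y(x)$.

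A base-rule is a function $\hbar:\set X\to[-1,1]$. For a finite set $\set H$ of base-rules, $\bh(x)$ is the vector of their values. Coefficients $\bmu$ define the randomized rule $\mathrm h_{\bmu}(y|x)=[y\bh(x)^\top\bmu+1/2]_0^1$, whose error probability under $\mathrm p^*$ is $R(\mathrm h_{\bmu})$. The learning algorithm of \cite{MA25} solves
\begin{equation}\label{eq:rmb}
\min_{\bmu}\ \frac12-\frac1n\sum_{i=1}^ny_i\bh(x_i)^\top\bmu+\lambda\|\bmu\|_1
\quad\text{s.t.}\quad|\bh(x_i)^\top\bmu|\le\frac12,\quad i=1,\dots,n .
\end{equation}

\textbf{Semidefinite models.} A set has \emph{size} $Q$ if it is an affine image of
\[
(\mathbb S_+^{N_1}\times\dots\times\mathbb S_+^{N_r})\cap\set L,\qquad\text{where $\set L$ is an affine subspace and }\ N_1^2+\dots+N_r^2\le Q .
\]
Thus the integer $Q\ge1$ bounds the number of scalar variables in standard form. Linear programs are the case $N_1=\dots=N_r=1$. A \emph{semidefinite model} of size $Q$ assigns to each $\V x$ a nonempty set $\set K_{\V x}\subseteq[-1,1]^n$ of size $Q$, which contains the allowed vectors of predictions. The dependence on $\V x$ is arbitrary and need not be efficiently computable. We put
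\[
\sigma_{\V x}(\V v)=\sup_{\V f\in\set K_{\V x}}\frac1n\V v^\top\V f ,
\]
and call $\E_{\V x}\E_{\V z}\sigma_{\V x}(\V z)$ the \emph{Rademacher complexity} of the model. Examples include isotonic and Lipschitz regression, nuclear-norm relaxations, and sum-of-squares relaxations of a hypothesis class.

\textbf{Robust programs.} A \emph{robust program} of size $Q$ assigns to each $\V x$ a set $\set P_{\V x}\subseteq\R\times[-\frac12,\frac12]^n$ of size $Q$, such that the optimal value
\begin{equation}\label{eq:value}
\overline R(\V x,\V y)=\inf_{(c,\V f)\in\set P_{\V x}}\ c-\frac1n\V y^\top\V f
\end{equation}
lies in $[0,1/2]$ for all labels. Since labels are binary, any regularized sum of per-sample losses is affine in $\V y$, as in \eqref{eq:value}. Robustness is the bound on $\V f$, which says that flipping one label changes the objective by at most $1/n$. Problem \eqref{eq:rmb} is a robust linear program of size $2|\set H|+2n$.

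The program \emph{$\varepsilon$-certifies} a class $\set C$ of functions $g:\set X\to\{-1,1\}$ if
\begin{equation}\label{eq:cert}
\E_{\V x}\E_{\V z}\overline R(\V x,\V z)\ge\frac12-\varepsilon
\qquad\text{and}\qquad
\E_{\V x}\overline R(\V x,g(\V x))\le\varepsilon\quad\text{for all }g\in\set C .
\end{equation}
The first condition is necessary for $\overline R+\varepsilon$ to bound the error in expectation, because every rule has error $1/2$ when the labels are fair coins. The second asks for this bound to be small on noiseless data labeled by $\set C$. Related links between learning and the refutation of random labels appear in \cite{KL18}.

\subsection{Related work}

Regression with the absolute loss over fixed features is the standard method for learning under arbitrary label noise \cite{KKMS08}. Lower bounds are known for fixed features and kernels \cite{KS10,DLS14} and for statistical queries \cite{BFJKMR94,Fel12}. Lower bounds for all efficient algorithms rest on unproved assumptions \cite{Dan16}. Convex relaxations with small Gaussian or Rademacher complexity offer a different way to learn efficiently \cite{CJ13,BM16}. For instance, Bach \cite{Bac17} showed that such a relaxation would make networks with one hidden layer tractable, and left its existence open.

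The size of general convex programs is studied through factorizations of slack matrices \cite{Yan91,GPT13,BDP15}. Lee, Raghavendra and Steurer \cite{LRS15} proved that sum-of-squares relaxations are optimal among polynomial-size semidefinite relaxations of constraint satisfaction problems. Theorem~\ref{th:main} is a statement of the same kind for supervised learning, where the optimal method turns out to be linear. We use their idea of approximating matrix-valued functions of high entropy by low-degree squares. We also use the low-degree truncation known as pseudocalibration \cite{BHKKMP16}, which Brown-Cohen and Raghavendra applied to general linear programs \cite{BR20}.

Recent papers prove exponential or nearly exponential lower bounds on semidefinite formulations of matching \cite{OAI26} and of constraint satisfaction \cite{KL26,BI26}, in the last case through bounded independence. They allow constant approximation gaps, while our gap must grow with $\log Q$. On the other hand, a size bound exponential in the order of independence would not give our theorems. The labelings induced by polynomially many base-rules are at most $O(1)$-wise independent, so such a bound would only be a constant. The same obstacle appears if one passes from statistical queries to low-degree polynomials as in \cite{BBHLS21}. Our argument instead bounds each degree of the approximation error separately, and combines these bounds with an operator-norm estimate over the random instances.

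\section{Universality of boosting}

The parameters in this section are an accuracy $\alpha\in(0,1]$, a bound $\varepsilon\ge n^{-1/2}$ on the Rademacher complexity, and an exponent $\beta\in(0,1/2)$. With $C=10^6$, we assume that
\begin{equation}\label{eq:cond}
2\le n^\beta\le\frac{\alpha}{C\,\varepsilon\log^3(Qn)},
\qquad\text{and we define}\qquad
T=\Big\lceil n^{2-4\beta}\Big(\frac{Q}{\alpha^2}\Big)^{\frac1\beta-1}\Big\rceil .
\end{equation}
Roughly, $n^{-\beta}$ is the rate at which the model generalizes. The main result is the following.

\begin{theorem}\label{th:main}
Consider a semidefinite model of size $Q$ with Rademacher complexity at most $\varepsilon$ under $\mathrm p_x$, and assume \eqref{eq:cond}. There is a set $\set H$ of fewer than $T$ base-rules with the following property. For every distribution of $(x,y)$ with marginal $\mathrm p_x$, and every loss $\ell\ge0$ that is convex and $G$-Lipschitz on $\R$ in its first argument,
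\begin{equation}\label{eq:main}
\min_{\bmu}\Big\{\E\,\ell(\bh(x)^\top\bmu,y)+\frac GT\|\bmu\|_1\Big\}
\le\E\inf_{\V f\in\set K_{\V x}}\frac1n\sum_{i=1}^n\ell(f_i,y_i)+\frac{G\alpha}2 .
\end{equation}
Conversely, for every even $Q$ and every $n$, there are a marginal and a model of size $Q$ with Rademacher complexity at most $\sqrt{2(\log Q)/n}$ for which \eqref{eq:main} with $\alpha\le1/8$ requires $\Omega(Q)$ base-rules.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The left side of \eqref{eq:main} is the population objective of $L_1$-regularized boosting. The right side contains the best \emph{training} loss available in the model. The base-rules are chosen before the sample, the label distribution, and the loss.

To read the bound, suppose that $n\le Q\le\exp(n^{o(1)})$ and $\alpha\ge n^{-o(1)}$. If $\varepsilon\le n^{-\Omega(1)}$, then $\beta$ can be taken constant and $T=Q^{O(1)}$. If $\varepsilon\le n^{-1/2+o(1)}$, then $\beta=1/2-o(1)$ is allowed and
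\[
T=Q^{1+o(1)} .
\]
This does not follow from counting dimensions. The set $\set K_{\V x}$ may have full dimension in $\R^n$, and it may be rebuilt from scratch for every sample.

Theorem~\ref{th:main} rests on the fact that a small model cannot correlate with many nearly orthogonal functions.

\begin{theorem}\label{th:pack}
Under the assumptions of Theorem~\ref{th:main}, let $\hbar_1,\dots,\hbar_T$ be base-rules whose Gram matrix $[\E_{\mathrm p_x}\hbar_i\hbar_j]_{i,j}$ has operator norm at most $2$. Then
\[
\frac1T\sum_{j=1}^T\E_{\V x}\,\sigma_{\V x}(\hbar_j(\V x))<\frac\alpha3 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pack}.
\end{proof}

The proof starts from the dual certificates showing that random labels $\V z$ correlate poorly with $\set K_{\V x}$. These certificates form a positive semidefinite function of $\V z$. We truncate this function to low degree and evaluate it at a small multiple of $\hbar_j(\V x)$. The resulting matrix is nearly positive semidefinite for most $j$, so it nearly certifies that $\hbar_j$ also correlates poorly with $\set K_{\V x}$. The failure of positivity is proportional to $\sqrt{Q/T}$, up to factors that are negligible for $\beta$ near $1/2$.

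\section{Generalization and robustness guarantees}

We now specialize Theorem~\ref{th:main} to minimax boosting. The analysis in \cite{MA25} measures a solution by its objective value plus its average constraint violation. We minimize this sum directly. For $n'$ training samples, the problem is
\begin{equation}\label{eq:soft}
\min_{\bmu}\ \frac12-\frac1{n'}\sum_{i=1}^{n'}y_i\bh(x_i)^\top\bmu+\lambda\|\bmu\|_1+\frac1{n'}\sum_{i=1}^{n'}\Big(|\bh(x_i)^\top\bmu|-\frac12\Big)_+ ,
\end{equation}
which is again a linear program. If $\set K_{\V x}\subseteq[-\frac12,\frac12]^n$, we read $f_i+1/2$ as the probability of predicting $+1$. The best training error of the model without noise then has mean
\[
R_{\set K}=\E_{\mathrm p^*}\inf_{\V f\in\set K_{\V x}}\Big(\frac12-\frac1n\V y^\top\V f\Big).
\]

\begin{theorem}\label{th:noise}
In the setting of Theorem~\ref{th:main}, suppose that $\set K_{\V x}\subseteq[-\frac12,\frac12]^n$. Let $\widehat\bmu$ solve \eqref{eq:soft} with the base-rules $\set H$ of that theorem, $\lambda=2/T$, and $n'$ noisy samples. For every $\mathrm p^*$ with marginal $\mathrm p_x$ and all noise probabilities $\rho_y(x)$,
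\[
\E\,R(\mathrm h_{\widehat\bmu})\le R_{\set K}+2P_{\rm noise}+\alpha+T\sqrt{\frac{2\log(2T)}{n'}} .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

Thus minimax boosting trained on noisy labels competes with the model trained on clean ones, and the noise term is not multiplied by a norm of the coefficients. Moreover, the labels enter \eqref{eq:soft} only through their correlations with the base-rules. For a known marginal, the model is therefore matched by an algorithm that makes fewer than $T$ non-adaptive statistical queries.

The same tools identify the classes for which small robust programs can give strong guarantees.

\begin{theorem}\label{th:equiv}
Let $\set C_d$, $d\ge2$, be classes of functions with values in $\{-1,1\}$, each with its own marginal. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1]$, some robust program with $n,Q\le{\rm poly}(d,1/\varepsilon)$ $\varepsilon$-certifies $\set C_d$.
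\item[(b)] Statement (a) holds with linear programs.
\item[(c)] For every $\alpha\in(0,1]$ there is a set of ${\rm poly}(d,1/\alpha)$ base-rules such that each $g\in\set C_d$ satisfies $\E|g(x)/2-\bh(x)^\top\bmu|\le\alpha$ for some $\bmu$ with $\|\bmu\|_1\le{\rm poly}(d,1/\alpha)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:equiv}.
\end{proof}

Condition (c) is the usual sufficient condition for learning by $L_1$ regression \cite{KKMS08}. By the theorem it is also necessary for all robust programs, including those that do not relax the class in any explicit way. Every superpolynomial lower bound on $L_1$ approximation by fixed features is therefore a lower bound for these programs.

\section{The cost of robust boosting}

Let $\mathrm p_x$ be uniform on $\{-1,1\}^d$ and let $k\le d$ be odd. Let $\set M_k$ be the class of majority votes of $k$ distinct coordinates. These votes have margin $\gamma=1/k$ with respect to decision stumps, so they are among the simplest targets for boosting.

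Without robustness they are easy to certify. Minimize the average of $(1/2-y_ix_i^\top\bmu)_+$ over $\|\bmu\|_1\le k/2$, in the manner of LPBoost \cite{DBS02}. This linear program has size $O(n+d)$. Its value is zero on $\set M_k$, and its expected value on random labels is at least $1/2-(k/2)\sqrt{2\log(2d)/n}$. However, one label can change its objective by order $k/n$. The next result gives the cost of reducing this to $1/n$.

\begin{theorem}\label{th:cost}
Let $\varepsilon\ge n^{-1/2}$ and $\beta\in(0,1/2)$ satisfy $2\le n^\beta\le[200\,C\varepsilon(d+\log n)^4]^{-1}$. If a robust program of size $Q$ $\varepsilon$-certifies $\set M_k$, then
\begin{equation}\label{eq:cost}
Q+1\ge\frac1{100k}\bigg(n^{4\beta-2}\binom dk\bigg)^{\frac\beta{1-\beta}} .
\end{equation}
The same bound holds for any semidefinite model with Rademacher complexity at most $\varepsilon$ that contains the predictions of all rules in $\set M_k$, or of all decision trees of depth $k$.

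Conversely, program \eqref{eq:rmb} with $\set H=\set M_k$ and $\lambda=\sqrt{2\log(2n|\set H|)/n}$ has size $2\binom dk+2n$ and $\lambda$-certifies $\set M_k$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

Suppose that a method achieves $\varepsilon=d^{\,a}\sqrt{(\log n)/n}$ for a constant $a\ge0$, which is the dependence on $n$ obtained in \cite{MA25}. For $n=d^{\,b}$ with a fixed $b>2a+10$ and large $d$, we can take $\beta=1/2-(a+5)/b$. Then \eqref{eq:cost} gives
\[
Q\ge d^{-O(1)}\binom d{1/\gamma}^{1-O(1/b)},
\]
where the constants depend only on $a$. Hence no robust program is much smaller than the RMBoost program that lists every vote. A slower polynomial rate replaces the exponent $1-O(1/b)$ by a smaller positive constant. In this sense, robustness, strong guarantees on separable data, and size polynomial in $d$ and $1/\gamma$ cannot be achieved together.

The statement on models has two further consequences. First, for trees of depth $k$, no reformulation or relaxation that keeps the rate of generalization can substantially reduce the exponential number of columns in \eqref{eq:rmb}. Second, with $k$ near $d/2$, a semidefinite relaxation of linear threshold units with this rate needs $2^{(1-O(1/b))d}$ variables. This rules out polynomial-size semidefinite programs as the relaxations sought in \cite{Bac17} for such units.

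\section{Conclusion}

Boosting with fixed base-rules matches every semidefinite model that generalizes at a polynomial rate. At the usual rate, the number of base-rules is nearly linear in the number of variables of the model. For robust learning with guarantees at polynomial size, the choice of base-rules is therefore what matters, and a more elaborate convex program cannot replace it.

\paragraph{Limitations:} The base-rules in Theorem~\ref{th:main} depend on the marginal, and the proof does not find them efficiently. The boosting method may need polynomially more samples than the model, and it penalizes the margin constraints instead of enforcing them. Condition \eqref{eq:cond} excludes models with constant Rademacher complexity, and we do not know whether the exponent $1/\beta-1$ is optimal away from $\beta=1/2$. Finally, Theorems~\ref{th:equiv} and~\ref{th:cost} concern the optimal value of a program. They do not restrict classifiers obtained by arbitrary post-processing of its solution.

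\appendix
\section*{Appendices}

\section{Approximate positivity lemma}

A matrix-valued function $W$ on $\{-1,1\}^n$ is identified with its multilinear expansion $W(\V v)=\sum_{J\subseteq[n]}\widehat W(J)\prod_{i\in J}v_i$. Products of functions are formed on the cube and then expanded. We write $W^{=k}$ and $W^{\le L}$ for the parts of degree $k$ and of degree at most $L$, and
\[
\|W\|^2=\E_{\V z}\|W(\V z)\|_F^2,\qquad
\Psi_W(u)=\sum_Ju^{|J|}\|\widehat W(J)\|_F^2,\qquad
(\mathsf U_\rho W)(\V v)=W(\rho\V v).
\]
Thus $\Psi_W(1)=\|W\|^2$. For $\V v\in[-1,1]^n$, $W(\V v)$ is the mean of $W$ over independent signs with means $v_i$. In particular, semidefinite inequalities on the cube extend to $[-1,1]^n$ and are preserved by $\mathsf U_\rho$ for $\rho\in[0,1]$.

\begin{lemma}\label{lem:pos}
Let $m,L\ge1$ be integers, $\eta\in(0,1/2]$, and $\theta=\eta/(40m)$. Let $A:\{-1,1\}^n\to\mathbb S_+^N$ satisfy $\E_{\V z}A(\V z)\preceq I$ and $A(\V z)\preceq e^mI$ for all $\V z$. There is a multilinear polynomial $P$ of degree at most $2L$, with symmetric matrix coefficients, such that
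\[
A^{\le L}(\theta\V v)+P(\V v)\succeq0\quad\text{for all }\V v\in[-1,1]^n,
\]
and $\|P^{=k}\|\le Nb_k$ for all $k$, where $b_k=6\eta^{\max(k,L+1)}+e^{-m}\eta^k$.
\end{lemma}

\begin{proof}
\emph{Step 1: smoothing a square.} For a function $W$ with $N$ rows, let $\mathsf S_\rho W$ be the horizontal concatenation of the blocks
\[
(1-\rho^2)^{|S|/2}(\partial_SW)(\rho\V z),\qquad S\subseteq[n],
\]
where $\partial_S$ is the mixed partial derivative in the variables of $S$. Fix $\V z$ in the cube and $\rho\in[0,1]$, and let $\V z'$ have independent signs with means $\rho z_i$. Then $W(\V z')=\sum_S(\partial_SW)(\rho\V z)\prod_{i\in S}(z_i'-\rho z_i)$. The products are orthogonal, with second moments $(1-\rho^2)^{|S|}$. Hence, on the cube,
\begin{equation}\label{eq:split}
\mathsf U_\rho(WW^\top)=(\mathsf S_\rho W)(\mathsf S_\rho W)^\top .
\end{equation}
For $S\subseteq J$, block $S$ has the Fourier coefficient $(1-\rho^2)^{|S|/2}\rho^{|J\setminus S|}\widehat W(J)$ at $J\setminus S$, and it has no other coefficients. Therefore
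\begin{equation}\label{eq:gen}
\Psi_{\mathsf S_\rho W}(u)=\Psi_W(1-\rho^2+\rho^2u)\le\Psi_W(u)\qquad\text{for }u\ge1 .
\end{equation}

\emph{Step 2: extracting one square.} Put $\tau=1/(6m)$. Suppose that $0\preceq D(\V z)\preceq e^mI$ and $a:=\E_{\V z}\tr D(\V z)>Ne^{-3m}$. We claim that, for some $s\in(0,\tau)$,
\begin{equation}\label{eq:round}
\mathsf U_{e^{-s-\tau}}D=VV^\top+D',\qquad
\Psi_V(1+\tau^2)\le2a,\qquad0\preceq D'\preceq e^mI,\qquad\E_{\V z}\tr D'\le a/3 .
\end{equation}
Let $D_s=\mathsf U_{e^{-s}}D$ and $\Phi(s)=\E_{\V z}\tr(D_s\log D_s)$, with $0\log0=0$. We have $\Phi(0)\le ma$. Jensen's inequality gives $\Phi(\tau)\ge a\log(a/N)\ge-3ma$. For $s>0$, each $D_s(\V z)$ is a combination of all values of $D$ with positive weights. These matrices therefore have a common range, on which we take logarithms. So $\Phi$ is continuous on $[0,\tau]$ and differentiable on $(0,\tau)$, and some $s\in(0,\tau)$ has $-\Phi'(s)\le4ma/\tau$.

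Let $\V z^i$ be $\V z$ with its $i$-th sign flipped. Since $\frac{d}{ds}D_s(\V z)=-\frac12\sum_i(D_s(\V z)-D_s(\V z^i))$, we have
\[
-\Phi'(s)=\frac14\sum_i\E_{\V z}\tr\big[(D_s(\V z)-D_s(\V z^i))(\log D_s(\V z)-\log D_s(\V z^i))\big].
\]
We use the matrix form of the Stroock--Varopoulos inequality: for positive definite $X$ and $Y$,
\[
\tr[(X-Y)(\log X-\log Y)]\ge4\|X^{1/2}-Y^{1/2}\|_F^2 .
\]
To verify it, let $(\xi_p,\V u_p)$ and $(\upsilon_q,\V w_q)$ be the eigenpairs of $X$ and $Y$. Both sides are sums over $p,q$ with weights $(\V u_p^\top\V w_q)^2$, and each term obeys $(\xi-\upsilon)(\log\xi-\log\upsilon)\ge4(\sqrt\xi-\sqrt\upsilon)^2$. With $F=D_s^{1/2}$ we obtain $\|F\|^2=a$ and
\[
\sum_J|J|\,\|\widehat F(J)\|_F^2=\frac14\sum_i\E_{\V z}\|F(\V z)-F(\V z^i)\|_F^2\le-\frac14\Phi'(s)\le\frac{ma}\tau .
\]

Take $\rho=e^{-\tau}$. Let $V$ consist of the blocks of $\mathsf S_\rho F$ with $|S|\le6m$. Let $V'$ consist of the other blocks, and put $D'=V'V'^\top$. By \eqref{eq:split}, the identity in \eqref{eq:round} holds and $0\preceq D'\preceq e^mI$. The squared norms of the blocks, weighted by $|S|$, sum to $(1-\rho^2)\sum_J|J|\,\|\widehat F(J)\|_F^2\le2ma$. Hence $\E_{\V z}\tr D'=\|V'\|^2\le a/3$.

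Finally, the indicator of $|S|\le6m$ is at most $2^{6m-|S|}$. Thus
\[
\Psi_V(e^\tau)\le2^{6m}\sum_J\Big(\frac{1-\rho^2}2+\rho\Big)^{|J|}\|\widehat F(J)\|_F^2\le2^{6m}a ,
\]
because $(1-\rho^2)/2+\rho=1-(1-\rho)^2/2$. H\"older's inequality gives $\Psi_V(e^{\tau^2})\le\Psi_V(e^\tau)^\tau\,\Psi_V(1)^{1-\tau}\le2a$. This proves \eqref{eq:round}.

\emph{Step 3: iteration.} Start with $D=A$, whose mean trace is at most $N$. Apply Step 2 to the successive remainders until the mean trace is at most $Ne^{-3m}$. This takes at most $3m$ rounds, so the times $s+\tau$ add up to at most $1$. In each round we apply the same smoothing to the squares extracted earlier. By \eqref{eq:split} and \eqref{eq:gen} they remain squares, and their values of $\Psi(1+\tau^2)$ do not increase. Now smooth for the remaining time and concatenate the squares. We obtain
\begin{equation}\label{eq:decomp}
\mathsf U_{1/e}A=WW^\top+E,\qquad\Psi_W(1+\tau^2)\le2N\sum_{r\ge0}3^{-r}=3N .
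\end{equation}
Here $0\preceq E\preceq e^mI$, so $\|E\|^2\le e^m\,\E_{\V z}\tr E\le Ne^{-2m}$.

\emph{Step 4: truncation in the smoothing parameter.} The function $\zeta\mapsto\mathsf S_\zeta W$ is holomorphic on the unit disc, with the principal branch of $(1-\zeta^2)^{1/2}$. Write $\mathsf S_\zeta W=\sum_{j\ge0}\zeta^jV_j$. Each $V_j$ is real and has degree at most $j$. The coefficient formula of Step 1 gives, for $|\zeta|=\tau/\sqrt2$,
\[
\|\mathsf S_\zeta W\|^2=\Psi_W(|1-\zeta^2|+|\zeta|^2)\le\Psi_W(1+\tau^2)\le3N .
\]
Parseval's identity on this circle yields
\begin{equation}\label{eq:parseval}
\sum_{j\ge0}(\tau^2/2)^j\|V_j\|^2\le3N .
\end{equation}
Comparing powers of $\rho$ in \eqref{eq:split} shows that $(WW^\top)^{=l}=\sum_{i+j=l}V_iV_j^\top$ for every $l$.

Now set $\zeta=e\theta$ and
\[
X=\sum_{j\le L}\zeta^jV_j,\qquad
Y_l=\sum_{i+j=l,\ i,j\le L}V_iV_j^\top,\qquad
P=\sum_{l=L+1}^{2L}\zeta^lY_l-\mathsf U_\zeta E^{\le L}.
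\]
By \eqref{eq:decomp}, $\mathsf U_\theta A^{\le L}+P=XX^\top$ on the cube. The left side is therefore positive semidefinite on $[-1,1]^n$.

It remains to bound $P$. Bonami's lemma \cite[Chapter 9]{OD14} states that $\E q^4\le9^j(\E q^2)^2$ for real polynomials $q$ of degree at most $j$. Applying it to each entry and using the triangle inequality in $L_2$ gives $(\E_{\V z}\|V_j\|_F^4)^{1/4}\le3^{j/2}\|V_j\|$. By Cauchy--Schwarz and \eqref{eq:parseval},
\[
\zeta^l\|Y_l\|\le\zeta^l3^{l/2}\sum_{i+j=l}\|V_i\|\,\|V_j\|\le3N\big(6\sqrt6\,e\,m\theta\big)^l\le3N\eta^l ,
\]
since $6\sqrt6\,e<40$. The polynomial $Y_l$ has degree at most $l$, so only terms with $l\ge\max(k,L+1)$ contribute to $P^{=k}$. Their norms sum to at most $6N\eta^{\max(k,L+1)}$. The term containing $E$ contributes at most $\zeta^k\|E\|\le Ne^{-m}\eta^k$.
\end{proof}

\section{Auxiliary lemmas}

The first lemma is the factorization theorem of \cite{Yan91,GPT13}, with a rescaling in the spirit of \cite{BDP15}.

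\begin{lemma}\label{lem:fac}
Let $\set K\subseteq[-1,1]^n$ have size $Q$, let $\V f_1,\dots,\V f_T\in\set K$, and let $s\in(0,2]$. Let $\set G\subseteq\{-1,1\}^n$ be nonempty with $\mathbb P_{\V z}(\V z\notin\set G)\le s$, and suppose that $\V z^\top\V f/n\le s$ for all $\V z\in\set G$ and $\V f\in\set K$. There are positive semidefinite block-diagonal matrices $A(\V z)$ and $B_j$, with common block sizes satisfying $\sum_bN_b^2\le Q+1$, such that
\[
\tr(A(\V z)B_j)=\Big(s-\frac{\V z^\top\V f_j}n\Big)1_{\set G}(\V z),\qquad
\E_{\V z}A\preceq I,\qquad A(\V z)\preceq\frac{Q+1}sI,\qquad\tr B_j\le5s .
\]
\end{lemma}

\begin{proof}
Write $\set K=\pi(\set F)$, where $\pi$ is affine and $\set F$ is the feasible set of block-diagonal matrices. Restrict each block to the span of its ranges over $\set F$. Then $\set F$ contains a positive definite point, so strong duality holds with dual attainment. For $\V z\in\set G$, the affine function $Z\mapsto s-\V z^\top\pi(Z)/n$ is nonnegative on $\set F$. It therefore equals $a_0(\V z)+\tr(A_0(\V z)Z)$ on $\set F$, with $a_0(\V z)\ge0$ and block-diagonal $A_0(\V z)\succeq0$.

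Put $A={\rm diag}(a_0,A_0)$ on $\set G$ and $A=0$ elsewhere. Put $B_j={\rm diag}(1,Z_j)$, where $Z_j\in\set F$ and $\pi(Z_j)=\V f_j$. This gives the stated identity.

Compress each block to the span of its ranges over the matrices $A(\V z)$. Let $A_*$ maximize the determinant on the convex hull of $\{A(\V z):\V z\in\set G\}$. It is positive definite. First-order optimality bounds $\tr(A_*^{-1}A(\V z))$ by the total dimension, so $A(\V z)\preceq(Q+1)A_*$. Let $\bar A=\E_{\V z}A+sA_*$. The function $s-\V z^\top\V f_j/n$ has mean $s$ and takes values in $[-1,3]$. Hence
\[
\tr(\bar AB_j)\le s+\mathbb P_{\V z}(\V z\notin\set G)+3s\le5s .
\]
Replace $A$ by $\bar A^{-1/2}A\bar A^{-1/2}$ and $B_j$ by $\bar A^{1/2}B_j\bar A^{1/2}$.
\end{proof}

The second lemma controls all polynomials of a given degree at once. This is what allows the model to depend on the instances.

\begin{lemma}\label{lem:gram}
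Let $\bh:\set X\to[-1,1]^T$ satisfy $\Sigma:=\E\,\bh(x)\bh(x)^\top\preceq2I$, and let $\log T\le n/2$. For $S\subseteq[n]$, let $\V w_S\in\R^T$ be the entrywise product of the vectors $\bh(x_i)$, $i\in S$. Put $\Gamma_k=\sum_{|S|=k}\V w_S\V w_S^\top$. Then
\[
\E_{\V x}\|\Gamma_k\|_{\rm op}\le e^k\big(8n^k+T\log^kT\big).
\]
\end{lemma}

\begin{proof}
We use the matrix Chernoff bound \cite[Theorem 5.1.1]{Tro15}. For independent $X_i\in\mathbb S_+^T$ with $\|X_i\|_{\rm op}\le r$, it gives
\[
\E\Big\|\sum_iX_i\Big\|_{\rm op}\le(e-1)\Big\|\sum_i\E X_i\Big\|_{\rm op}+r\log T .
\]
The case $k=0$ of the lemma is clear. For $k\ge1$, assign each index independently and uniformly to one of $k$ classes $I_1,\dots,I_k$, as in \cite{AYZ95}. Let $H_0$ be the all-ones matrix, $D_i={\rm diag}(\bh(x_i))$, and $H_l=\sum_{i\in I_l}D_iH_{l-1}D_i$. Then $H_k$ is the sum of $\V w_S\V w_S^\top$ over the sets $S$ with one element in each class. Its average over the assignment is $(k!/k^k)\Gamma_k$, and $k!/k^k\ge e^{-k}$. It is thus enough to bound $\E_{\V x}\|H_k\|_{\rm op}$ for a fixed assignment.

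Condition on the instances in $I_1,\dots,I_{l-1}$. The summands of $H_l$ are independent and positive semidefinite, with norm at most $\|H_{l-1}\|_{\rm op}$. Each has as its mean the entrywise product $\Sigma\circ H_{l-1}$. By the Schur product theorem, $\Sigma\circ H_{l-1}\preceq2I\circ H_{l-1}\preceq2n^{l-1}I$. Therefore
\[
\E\|H_l\|_{\rm op}\le4n^l+(\log T)\,\E\|H_{l-1}\|_{\rm op}.
\]
Since $\|H_0\|_{\rm op}=T$ and $\log T\le n/2$, induction gives $\E\|H_l\|_{\rm op}\le8n^l+T\log^lT$.
\end{proof}

The last lemma converts robust programs into models.

\begin{lemma}\label{lem:red}
Suppose that a robust program of size $Q$ $\varepsilon$-certifies $\set C$, with $\varepsilon>0$, and let $\alpha\in(0,1]$. There is a model $\set K_{\V x}\subseteq[-\frac12,\frac12]^n$ of size $Q+1$, with Rademacher complexity at most $2\varepsilon/\alpha$, such that
\[
\E_{\V x}\inf_{\V f\in\set K_{\V x}}\frac1n\|\V f-g(\V x)/2\|_1\le\alpha+2\varepsilon\qquad\text{for all }g\in\set C .
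\]
\end{lemma}

\begin{proof}
Let $\set K_{\V x}$ be the set of $\V f$ such that $(c,\V f)\in\set P_{\V x}$ for some $c\le1/2+\varepsilon/\alpha$. If this set is empty, let $\set K_{\V x}=\{\V 0\}$. In both cases $\sigma_{\V x}(\V z)\le1/2+\varepsilon/\alpha-\overline R(\V x,\V z)$. By \eqref{eq:cert}, the Rademacher complexity is at most $\varepsilon/\alpha+\varepsilon$.

Put $r_{\V x}=1/2-\E_{\V z}\overline R(\V x,\V z)\ge0$, so that $\E r_{\V x}\le\varepsilon$. Averaging the objective over $\V z$ shows that every feasible pair has $c\ge1/2-r_{\V x}$. Let $\V y=g(\V x)$, and note that $\|\V f-\V y/2\|_1/n=1/2-\V y^\top\V f/n$ on $[-\frac12,\frac12]^n$.

Suppose that $\overline R(\V x,\V y)<\varepsilon/\alpha$. Then all pairs close enough to optimal have $c\le1/2+\varepsilon/\alpha$, because $\V y^\top\V f/n\le1/2$. The infimum in the lemma is then at most $\overline R(\V x,\V y)+r_{\V x}$. The opposite event has probability at most $\alpha$ by Markov's inequality, and on it the infimum is at most $1$. Taking expectations completes the proof.
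\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We use Theorem~\ref{th:pack}, which is proved independently in Appendix~\ref{app:pack}.

\emph{Choice of base-rules.} The selection is the greedy one used for statistical query dimensions \cite{BFJKMR94,Fel12}. Choose base-rules $\hbar_1,\hbar_2,\dots$ for as long as possible, subject to $\E\sigma_{\V x}(\hbar_j(\V x))\ge\alpha/3$ and $|\E\hbar_i\hbar_j|\le1/T$ for $i<j$. If $T$ rules were chosen, every row of their Gram matrix would have absolute sum at most $2$, contradicting Theorem~\ref{th:pack}. The process thus ends with a set $\set H$ of fewer than $T$ rules. For every $\psi:\set X\to[-1,1]$,
\begin{equation}\label{eq:net}
\|\E\,\psi(x)\bh(x)\|_\infty\le1/T\quad\Longrightarrow\quad\E\,\sigma_{\V x}(\psi(\V x))<\alpha/3 .
\end{equation}

\emph{Comparison of losses.} Convolution with a narrow smooth density approximates $\ell$ uniformly and preserves its assumed properties. We may therefore suppose that $\ell$ is differentiable in its first argument. The objective $J(\bmu)$ on the left of \eqref{eq:main} is coercive, so it has a minimizer $\bmu^*$. Put
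\[
q(x)=\bh(x)^\top\bmu^*,\qquad v(x,y)=-\ell'(q(x),y)/G\in[-1,1],\qquad\psi(x)=\E[v(x,y)\mid x].
\]
The optimality conditions give $\|\E\,\psi\bh\|_\infty\le1/T$ and $\E\,vq=\|\bmu^*\|_1/T$. Let $v_i=v(x_i,y_i)$. By convexity, $\ell(f_i,y_i)\ge\ell(q(x_i),y_i)+Gv_iq(x_i)-Gv_if_i$. Averaging over $i$, minimizing over $\V f$, and taking expectations yields
\[
\E\inf_{\V f\in\set K_{\V x}}\frac1n\sum_i\ell(f_i,y_i)\ge J(\bmu^*)-G\,\E\,\sigma_{\V x}(\V v).
\]
We have $\sigma_{\V x}(\V v)\le\sigma_{\V x}(\psi(\V x))+\sigma_{\V x}(\V v-\psi(\V x))$. The first term has mean less than $\alpha/3$ by \eqref{eq:net}. Given $\V x$, the entries of $\V v-\psi(\V x)$ are independent, centered, and lie in $[-2,2]$. Rounding them independently and without bias to $\pm2$ produces a uniform vector in $\{-2,2\}^n$. By Jensen's inequality, the second term has mean at most $2\varepsilon$. Condition \eqref{eq:cond} gives $\alpha/3+2\varepsilon\le\alpha/2$, and \eqref{eq:main} follows.

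\emph{The converse.} Let $d=Q/2$ and let $x$ be uniform on $\{-1,1\}^d$. Let $\set K_{\V x}$ be the convex hull of the predictions of the $d$ coordinates and their negatives. This set is an image of a simplex with $Q$ vertices, so it has size $Q$. Its Rademacher complexity is at most $\sqrt{2(\log Q)/n}$ by Massart's lemma \cite{MRT18}.

Apply \eqref{eq:main} with $\ell(f,y)=|f-y|$ and with $y$ equal to the $j$-th coordinate. This gives $\bmu_j$ such that ${\rm sign}(\bh(x)^\top\bmu_j)$ differs from that coordinate with probability at most $1/16$. Hence at least half of the points $x$ lie within Hamming distance $d/8$ of the vector $({\rm sign}(\bh(x)^\top\bmu_j))_{j\le d}$. Homogeneous halfspaces in $\R^{|\set H|}$ have VC dimension $|\set H|$. By Sauer's lemma, this vector takes at most $\sum_{i\le|\set H|}\binom di$ values. Therefore
\[
2^{d-1}\le\sum_{i\le|\set H|}\binom di\cdot\sum_{i\le d/8}\binom di\le2^{0.55d}\sum_{i\le|\set H|}\binom di ,
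\]
which implies $|\set H|=\Omega(d)$. \qed

\section{Proof of Theorem~\ref{th:pack}}\label{app:pack}

\emph{Parameters.} Put $t=\log(Qn)$ and $\delta=n^{-\beta}$. Condition \eqref{eq:cond} reads $C\varepsilon t^3/\alpha\le\delta\le1/2$. Since $\varepsilon\ge n^{-1/2}$ and $n>4$, it implies $\alpha\sqrt n\ge2Ct^3$, $\delta\sqrt n\ge Ct^3$, $t\ge20$, and $\log(Q/\alpha^2)\le t$. Define
\[
L=1+\Big\lfloor\frac{\log(Q/\alpha^2)}{2\log(1/\delta)}\Big\rfloor,\qquad
m=\lceil t\rceil,\qquad\eta=\frac\delta{100t},\qquad\theta=\frac\eta{40m}\ge\frac\delta{8000t^2}.
\]
Then
\begin{equation}\label{eq:par}
1\le L\le t,\qquad\sqrt Q\,\delta^L\le\alpha,\qquad\sqrt{Q/T}\,(n\delta^2)^L\le\alpha,\qquad\log T\le2t^2\le n/2 .
\end{equation}
The third inequality holds because $(n\delta^2)^{2L}\le n^{2-4\beta}(Q/\alpha^2)^{1/\beta-2}$. The fourth uses $1/\beta\le t/\log2$.

\emph{A fixed sample.} Fix $\V x$ and put $\V v_j=\hbar_j(\V x)$. Let
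\[
s=\E_{\V z}\sigma_{\V x}(\V z)+\frac{2t}{\sqrt n},\qquad\set G=\{\V z:\sigma_{\V x}(\V z)\le s\}.
\]
The mean $\E_{\V z}\sigma_{\V x}(\V z)$ lies in $[0,1]$, so $2t/\sqrt n\le s\le2$. One sign changes $\sigma_{\V x}$ by at most $2/n$, so McDiarmid's inequality gives $\mathbb P_{\V z}(\V z\notin\set G)\le e^{-2t^2}\le s$.

Take any $\V f_1,\dots,\V f_T\in\set K_{\V x}$, and let $A$ and $B_j$ be given by Lemma~\ref{lem:fac}. Since $(Q+1)/s\le Qn\le e^m$, Lemma~\ref{lem:pos} applies to each block of $A$. We obtain a block-diagonal polynomial $P$ of degree at most $2L$ such that
\begin{equation}\label{eq:P}
A^{\le L}(\theta\V v_j)+P(\V v_j)\succeq0,\qquad\|P^{=k}\|\le\Big(\sum_bN_b^2\Big)^{1/2}b_k\le\sqrt{2Q}\,b_k .
\end{equation}
The function $M_j(\V z)=s-\V z^\top\V f_j/n$ has degree at most $1\le L$. Hence
\[
\tr\big(A^{\le L}(\theta\V v_j)B_j\big)=(M_j1_{\set G})^{\le L}(\theta\V v_j)=s-\frac\theta n\V v_j^\top\V f_j-(M_j1_{\set G^c})^{\le L}(\theta\V v_j).
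\]
There are at most $(n+1)^L$ monomials of degree at most $L$. By Cauchy--Schwarz, the last term has absolute value at most
\[
(n+1)^{L/2}\|M_j1_{\set G^c}\|\le3e^{t(t+1)/2-t^2}\le e^{-t}\le s .
\]
Take the trace inner product of the first relation in \eqref{eq:P} with $B_j$, and use $\|B_j\|_F\le\tr B_j\le5s$. This gives
\begin{equation}\label{eq:one}
\frac\theta n\V v_j^\top\V f_j\le2s+5s\|P(\V v_j)\|_F .
\end{equation}

For a homogeneous multilinear polynomial $q$ of degree $k$, the vector $(q(\V v_j))_{j\le T}$ equals $\sum_{|S|=k}\widehat q(S)\V w_S$, in the notation of Lemma~\ref{lem:gram}. Hence $\sum_jq(\V v_j)^2\le\|\Gamma_k\|_{\rm op}\|q\|^2$. Applying this to each entry of each $P^{=k}$, we get
\[
\frac1T\sum_j\|P(\V v_j)\|_F\le Z_{\V x}:=\sqrt{\frac{2Q}T}\sum_{k=0}^{2L}b_k\|\Gamma_k\|_{\rm op}^{1/2}.
\]
The quantity $Z_{\V x}$ does not depend on the vectors $\V f_j$. Averaging \eqref{eq:one} and taking the supremum over these vectors shows that $T^{-1}\sum_j\sigma_{\V x}(\V v_j)\le s(2+5Z_{\V x})/\theta$. The left side is also at most $1$. Considering the cases $Z_{\V x}\le1$ and $Z_{\V x}>1$ separately, we conclude that
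\begin{equation}\label{eq:fixed}
\frac1T\sum_j\sigma_{\V x}(\V v_j)\le\frac{7s}\theta+Z_{\V x}.
\end{equation}

\emph{Averaging over the sample.} We have $\E s\le3t\varepsilon$, and so
\[
7\,\E s/\theta\le168000\,\varepsilon t^3/\delta\le0.168\,\alpha .
\]
Lemma~\ref{lem:gram} and \eqref{eq:par} give $\E\|\Gamma_k\|_{\rm op}^{1/2}\le3(3n)^{k/2}+\sqrt T(3t)^k$. We bound the two resulting parts of $\E Z_{\V x}$.

For the first part, $b_k\le7\eta^k$ and $\eta\sqrt{3n}\ge2$. It is therefore at most
\[
42\sqrt{2Q/T}\,(3n\eta^2)^L\le60\cdot3\cdot10^{-4}\sqrt{Q/T}\,(n\delta^2)^L\le0.02\,\alpha .
\]
For the second part, put $\omega=3t\eta=0.03\,\delta$. Summing geometric series gives $\sum_k(3t)^k\eta^{\max(k,L+1)}\le3\omega^{L+1}$ and $\sum_k\omega^k\le2$. This part is therefore at most
\[
\sqrt{2Q}\,\big(18\omega^{L+1}+2e^{-m}\big)\le\sqrt2\,\big(0.01\sqrt Q\,\delta^L+2/n\big)\le0.03\,\alpha .
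\]
The expectation of the right side of \eqref{eq:fixed} is thus at most $0.218\,\alpha<\alpha/3$. \qed

\section{Proof of Theorem~\ref{th:noise}}\label{app:noise}

Let
\[
\phi(u)=\tfrac12-u+\big(|u|-\tfrac12\big)_+=\max\big(0,\tfrac12-u,-2u\big).
\]
This function is nonnegative, convex, and $2$-Lipschitz. It equals $1/2-u$ for $|u|\le1/2$, and it dominates $[1/2-u]_0^1$, the error of $\mathrm h_{\bmu}$ at a sample with margin $u$. The objective of \eqref{eq:soft} is the empirical mean of $\phi(y\bh(x)^\top\bmu)$ plus $\lambda\|\bmu\|_1$. Comparison with $\bmu=\V 0$ gives $\|\widehat\bmu\|_1\le T/4$.

Consider the supremum, over this ball, of the population mean of $\phi$ minus its empirical mean. By symmetrization, contraction, and Massart's lemma \cite{MRT18}, its expectation is at most
\[
\Delta=2\cdot2\cdot\frac T4\sqrt{\frac{2\log(2T)}{n'}} .
\]
Let the superscript ${\rm tr}$ refer to the noisy distribution, which also has marginal $\mathrm p_x$. The expected empirical minimum is at most the population minimum. Theorem~\ref{th:main} with $G=2$ therefore gives $\E R^{\rm tr}(\mathrm h_{\widehat\bmu})\le R^{\rm tr}_{\set K}+\alpha+\Delta$.

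A flipped label changes the error of a randomized prediction by at most $1$. Coupling the clean and noisy labels gives $R\le R^{\rm tr}+P_{\rm noise}$ for every rule, and $R_{\set K}^{\rm tr}\le R_{\set K}+P_{\rm noise}$. \qed

\section{Proof of Theorem~\ref{th:equiv}}\label{app:equiv}

Clearly (b) implies (a).

\emph{(a) implies (c).} Take a program that $\varepsilon$-certifies $\set C_d$. Run $\lceil\varepsilon^{-2}\rceil$ copies on disjoint groups of samples and average their objectives. The result is a robust program that still satisfies \eqref{eq:cert}. Hence there is a constant $\kappa$ such that, for all $\varepsilon\le1/d$, we may assume $\varepsilon^{-2}\le n\le\varepsilon^{-\kappa}$ and $Q+1\le\varepsilon^{-\kappa}$.

Given $\alpha$, take $\varepsilon=\varepsilon_0(\alpha/d)^8$ for a small constant $\varepsilon_0=\varepsilon_0(\kappa)$. Lemma~\ref{lem:red} gives a model of size $Q+1$ whose Rademacher complexity is at most $2\varepsilon/\alpha$, and $2\varepsilon/\alpha\ge n^{-1/2}$. Define $\beta$ by $n^\beta=\varepsilon^{-1/2}$, so that $1/(2\kappa)\le\beta\le1/4$. Condition \eqref{eq:cond} holds for this model because, for small $\varepsilon_0$,
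\[
2C\big(2\kappa\log(1/\varepsilon)\big)^3\varepsilon^{1/2}\le\varepsilon^{1/4}\le\alpha^2 .
\]
The corresponding $T$ is polynomial in $d$ and $1/\alpha$. For $g\in\set C_d$, apply Theorem~\ref{th:main} with $y=g(x)$ and $\ell(f,y)=|f-y/2|$. Some $\bmu$ then satisfies
\[
\E|g(x)/2-\bh(x)^\top\bmu|+\|\bmu\|_1/T\le\alpha+2\varepsilon+\alpha/2\le2\alpha .
\]
Replacing $\alpha$ by $\alpha/2$ gives (c).

\emph{(c) implies (b).} Take the base-rules for $\alpha=\varepsilon$, and let $B$ be the bound on $\|\bmu\|_1$. Let $\set P_{\V x}$ consist of the pairs $(c,\V f)$ with $\V f\in[-\frac12,\frac12]^n$ such that
\[
c\ge\frac12+\frac1n\sum_i|f_i-\bh(x_i)^\top\bmu|\qquad\text{for some $\bmu$ with }\|\bmu\|_1\le B .
\]
This is a linear program of size $O(n+|\set H|)$ with values in $[0,1/2]$. For labels $g(\V x)$, the choice $\V f=g(\V x)/2$ shows that the expected value is at most $\varepsilon$. For any labels $\V z$, the objective is at least $1/2-B\|n^{-1}\sum_iz_i\bh(x_i)\|_\infty$. For uniform $\V z$, this has mean at least $1/2-B\sqrt{2\log(2|\set H|)/n}$, which exceeds $1/2-\varepsilon$ for a polynomial $n$. \qed

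\section{Proof of Theorem~\ref{th:cost}}\label{app:cost}

\emph{Lower bound.} The claim is immediate if $Q+1>2^d$, so assume that $Q+1\le2^d$. As in \cite{KS10}, we use the correlation between majorities and parities. For a set $S$ of $k$ coordinates, let $g_S$ be their majority and let $\hbar_S$ be their product multiplied by $(-1)^{(k-1)/2}$. The functions $\hbar_S$ are orthonormal. Averaging $g_S\hbar_S$ over one coordinate of $S$ gives $1$ if the other $k-1$ coordinates are balanced, and $0$ otherwise. Hence
\[
\E\,g_S\hbar_S=2^{-(k-1)}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}} .
\]
Put $\alpha=1/(10\sqrt k)$. The hypothesis implies $2\varepsilon\le\alpha$. The model of Lemma~\ref{lem:red} therefore satisfies
\begin{equation}\label{eq:corr}
\E\,\sigma_{\V x}(\hbar_S(\V x))\ge\frac1{2\sqrt{2k}}-2\alpha\ge\alpha\qquad\text{for all }S .
\end{equation}
This model has size $Q+1$ and Rademacher complexity at most $2\varepsilon/\alpha$. It satisfies \eqref{eq:cond}, since
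\[
\frac{\alpha^2}{2C\varepsilon\log^3((Q+1)n)}\ge\frac1{200\,C\varepsilon(d+\log n)^4}\ge n^\beta .
\]
By Theorem~\ref{th:pack} and \eqref{eq:corr}, there are fewer than $T$ sets $S$. Thus
\[
\binom dk\le n^{2-4\beta}\big(100k(Q+1)\big)^{1/\beta-1},
\]
which is \eqref{eq:cost}.

A model that contains every $g_S(\V x)$ has $\E\sigma_{\V x}(\hbar_S(\V x))\ge1/\sqrt{2k}\ge\alpha$. A model that contains the predictions of all trees of depth $k$ contains $\hbar_S(\V x)$, so it has $\sigma_{\V x}(\hbar_S(\V x))=1$. In both cases the same computation applies, without Lemma~\ref{lem:red}.

\emph{Upper bound.} For labels $g(\V x)$ with $g\in\set M_k$, put the coefficient $1/2$ on $g$. This point is feasible in \eqref{eq:rmb} and has value $\lambda/2$. For uniform labels, Hoeffding's inequality and a union bound give $\|n^{-1}\sum_iz_i\bh(x_i)\|_\infty\le\lambda$ with probability at least $1-1/n$. In that case the optimal value is $1/2$. The value is always nonnegative, so its mean is at least $1/2-1/(2n)\ge1/2-\lambda$. \qed

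\end{document}
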